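# A Short Proof of the $L_p$ Risk Bound for the Wavelet Linear Estimator of a Mixture Component, with a Correction for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the $L_p$ risk bound for the wavelet linear estimator of one component of a finite mixture. The observations are independent, the mixing weights are known, the components lie in $B^s_{r,q}(A,L)$ with $s>1/r$, and the scaling function has compact support and regularity greater than $s$. No approximation theorem, Besov embedding or norm equivalence is used, and the required moment inequality is proved in a few lines. For $1\le p\le2$ we obtain the published bound for all weights. For $p>2$ that bound is false without a condition on the weights, and we prove it in every case in which it holds.

## I. INTRODUCTION

Mixtures with varying proportions describe data in which the group of each subject is hidden, while the probabilities of membership are known. One observes independent variables $X_1,\dots,X_n$, where $X_i$ has density

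$$g_i=\sum_{d=1}^m\omega_d(i)f_d .$$

Here

* the weights $\omega_d(i)\ge0$ are known, and $\sum_d\omega_d(i)=1$ for each $i$;
* the densities $f_1,\dots,f_m$ are unknown, and one of them, $f_l$, is to be estimated.

For $m=1$, the risk of wavelet linear estimators over Besov classes was studied by Kerkyacharian and Picard (1992) and Donoho et al. (1996); see also Härdle et al. (1998). For $m>1$, Maiboroda (1996) estimated the component distributions, Pokhyl'ko (2005) constructed wavelet estimators of their densities, and Prakasa Rao (2010) treated derivatives.

Our subject is Theorem 3.1 of [1]. For components in $B^s_{r,q}(A,L)$, $s>1/r$ and $1\le r,p<\infty$, it asserts that

$$E\|\hat f_l-f_l\|_p^p\lesssim n^{-\frac{s'p}{2s'+1}}\left(\langle a_l,a_l\rangle_n^{p/2}+1\right),\qquad s'=s-\Big(\frac1r-\frac1p\Big)_+ . \tag{1}$$

The estimator $\hat f_l$ and its coefficient vector $a_l$ are defined in Section III.

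The proof in [1] follows the standard route, which is the shortest earlier one known to us. It quotes four results: the Besov embeddings, the Besov approximation theorem, an $\ell_p$–$L_p$ norm equivalence, and Rosenthal's inequality. We keep the division into bias and stochastic error, but use two elementary facts, both proved below.

* The wavelet is a finite difference (Lemma 2.3). Moving that difference onto the density gives one estimate, which contains the bias bound for all $r$ and $p$ as well as the boundedness of the density.
* Adding an independent centred variable $Y$ to a sum $S$ multiplies $E(1+|S|^p)$, $p\ge2$, by at most $1+c_pE(Y^2+|Y|^p)$ (Lemma 2.4). This is applied to the estimator pointwise, so no empirical coefficients have to be counted.

Neither fact is claimed as new. The first is a form of the filter factorization in Daubechies (1992, §5.5), and our proof adapts the rescaling argument given there for vanishing moments. Clausel and Nicolay (2011) use it to bound wavelet coefficients, an idea we recall from Jaffard (1998). The second yields a normalized form of the inequality of Rosenthal (1970). Its product form recalls Latała (1997), and adding one summand at a time is a classical device; compare Pinelis (2012). Chen, Raič and Thành (2019) give another short proof of Rosenthal's inequality, using zero-bias couplings.

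Statement (1) needs a correction. The proof in [1] bounds $a_l(i)[\varphi_{Jk}(X_i)-E\varphi_{Jk}(X_i)]$ by a constant times $2^{J/2}$, which presupposes that the $a_l(i)$ are bounded. For $p>2$ and unrestricted weights, (1) is false. We prove a bound for all weights that gives (1) when $p\le2$, when the $a_l(i)$ are bounded, and in every other case in which (1) is true.

Section II contains the definitions and lemmas. Section III presents the estimator, the theorem and its proof, and then shows that the correction is necessary.

## II. PRELIMINARIES ON WAVELETS

Fix $1\le r,p<\infty$, $1\le q\le\infty$ and $s>1/r$. Write $s=N+\alpha$, with $N$ an integer and $0<\alpha\le1$, and put

$$M=N+2,\qquad \Delta_tg(x)=g(x-t)-g(x),\qquad g_{jk}(x)=2^{j/2}g(2^jx-k).$$

The constants in $\lesssim$ and $\asymp$ may depend on $\varphi,s,r,q,p,A,L,m$. They never depend on $n$, the resolution level, the weights or the densities.

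**Definition 2.1.** The class $B^s_{r,q}(A,L)$ consists of the probability densities $f\in W_r^N(\mathbb R)$ such that $|\operatorname{supp}f|\le A$ and

$$\|f\|_{W_r^N}+\|t^{-\alpha}\Omega(t)\|_{L_q((0,\infty),dt/t)}\le L,\qquad \Omega(t)=\sup_{|h|\le t}\|\Delta_h^2f^{(N)}\|_r .$$

Here $|\cdot|$ is Lebesgue measure. We assume that the class is not empty.

Smoothness will be used only through the inequality

$$\|\Delta_t^Mf\|_\rho\lesssim|t|^s,\qquad 1\le\rho\le r. \tag{2}$$

To see this, note that $\Omega$ is nondecreasing, so restricting the $L_q$ norm to $[t,2t]$ gives $\Omega(t)\lesssim t^\alpha$. Applying $\|\Delta_tg\|_r\le|t|\,\|g'\|_r$ a total of $N$ times gives (2) for $\rho=r$. Hölder's inequality gives the smaller exponents, because $\Delta_t^Mf$ vanishes outside a set of measure at most $(M+1)A$.

**Definition 2.2.** Throughout, $\varphi$ is a real, compactly supported, orthonormal scaling function of a multiresolution analysis $(V_j)$. It is *$R$-regular* for some integer $R>s$, which means that its derivatives up to order $R$ exist and are bounded. (This order is written $r+1$ in [1].) Set

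$$K_j(x,y)=\sum_k\varphi_{jk}(x)\varphi_{jk}(y),\qquad P_jg=\int K_j(\cdot,y)g(y)\,dy .$$

From wavelet theory we need only the basic construction (Daubechies, 1992, Ch. 5). Namely, $\int\varphi\ne0$, and there is a finite real combination $\psi=\sum_kc_k\varphi(2\cdot-k)$ such that $(\psi_{jk})_k$ is an orthonormal basis of $V_{j+1}\ominus V_j$. In particular, $P_{j+1}-P_j$ has kernel $\sum_k\psi_{jk}(x)\psi_{jk}(y)$.

**Lemma 2.3.** *There is a bounded, compactly supported function $\theta$ such that $\psi=\Delta_{1/2}^M\theta$.*

*Proof.* Factor $\sum_kc_kz^k=(z-1)^\nu\sum_kb_kz^k$, where the last sum is finite and $\sum_kb_k\neq0$. Reading $z$ as translation by $1/2$, we obtain

$$\psi=\Delta_{1/2}^\nu\eta,\qquad \eta=\sum_kb_k\varphi(2\cdot-k),\qquad \int\eta\ne0 .$$

Suppose that $\nu<M$, so that $\nu\le R$. Since $\varphi$ is not a polynomial, $\varphi^{(\nu)}(x_0)\ne0$ at some point $x_0$. Let $h=2^{-j}$ and $k=\lfloor x_0/h\rfloor$. As $j\to\infty$, the orthogonality $\varphi\perp\psi_{jk}$ and Taylor's formula at $x_0$ give

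$$
\begin{aligned}
0=\int\psi(v)\,\varphi(hk+hv)\,dv&=\int\eta(v)\,(\Delta_{-h/2}^\nu\varphi)(hk+hv)\,dv\\
&=(h/2)^\nu\Big(\varphi^{(\nu)}(x_0)\int\eta+o(1)\Big).
\end{aligned}
$$

This is impossible. Hence $\nu\ge M$, and we take $\theta=\Delta_{1/2}^{\nu-M}\eta$. ∎

Choose $D$ so that $\varphi,\psi,\theta$ vanish outside $[-D/2,D/2]$, and let $H_j=2^j\mathbf 1_{[-D2^{-j},D2^{-j}]}$. Only boundedly many translates are nonzero at any point, so

$$|K_j(x,y)|+\sum_k|\psi_{jk}(x)\theta_{jk}(y)|\lesssim H_j(x-y). \tag{3}$$

In particular, the $P_j$ are uniformly bounded on $L_1$. For bounded $g$ of compact support, $P_jg\to g$ in $L_2$ with supports in a fixed interval, and hence in $L_1$. By density, $P_jg\to g$ in $L_1$ for every $g\in L_1$.

**Lemma 2.4.** *Let $p\ge2$, and let $Y_1,\dots,Y_n$ be independent and centred, with finite $p$-th moments. Then, with $c_p=2^{p-3}p(p-1)$,*

$$1+E\Big|\sum_iY_i\Big|^p\le\exp\Big(c_p\sum_iE\big(Y_i^2+|Y_i|^p\big)\Big).$$

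*Proof.* Let $\Phi(z)=1+|z|^p$. Both $1$ and $|z|^{p-2}$ are at most $\Phi(z)$, so Taylor's formula gives

$$\Phi(z+y)-\Phi(z)-\Phi'(z)y\le\tfrac{p(p-1)}2(|z|+|y|)^{p-2}y^2\le c_p\Phi(z)\big(y^2+|y|^p\big).$$

Put $z=Y_1+\dots+Y_{i-1}$ and $y=Y_i$, and take expectations. The linear term vanishes, so adding $Y_i$ multiplies $E\Phi$ by at most $1+c_pE(Y_i^2+|Y_i|^p)$. Now use $\Phi(0)=1$ and $1+t\le e^t$. ∎

The last lemma serves only to allow scattered supports when $p<2$. If each $f_d$ is supported in an interval of length $A$, it is immediate with $G=\{H_j*F>0\}$.

**Lemma 2.5.** *Let $F=f_1+\dots+f_m$, with all $f_d\in B^s_{r,q}(A,L)$. For each $j\ge0$ there is a set $G$ such that $|G|\lesssim1$ and $\int_{G^c}H_j*F\lesssim2^{-js}$.*

*Proof.* Put $h=2^{-j}$ and $S=\{F>0\}$. Let $G$ be the set of $x$ for which

$$\big|S\cap[x-(D+M)h,\;x+(D+M)h]\big|>h/(2M).$$

The left side has integral $2(D+M)h|S|$ in $x$, so $|G|\le4M(D+M)mA$.

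Let $x\notin G$ and $|y-x|\le Dh$. For at least half of the $t\in(0,h)$, none of $y-t,\dots,y-Mt$ lies in $S$, and then $F(y)=|\Delta_t^MF(y)|$. Hence

$$F(y)\le\tilde F(y):=\frac2h\int_0^h|\Delta_t^MF(y)|\,dt .$$

Thus $H_j*F\le H_j*\tilde F$ on $G^c$, and $\|H_j*\tilde F\|_1\lesssim h^s$ by (2). ∎

## III. ESTIMATOR AND RESULTS

Let $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$, and suppose that the vectors $\omega_d=(\omega_d(i))_{i\le n}$ are linearly independent. Let $a_l\in\mathbb R^n$ satisfy

$$\langle a_l,\omega_d\rangle_n=\delta_{ld},\qquad 1\le d\le m. \tag{4}$$

The choice in [1] is the solution of least norm, $a_l=\sum_d(\Gamma_n^{-1})_{ld}\,\omega_d$, where $\Gamma_n=(\langle\omega_d,\omega_{d'}\rangle_n)$. Our proof applies to any solution.

Take an integer $J\ge0$ with $2^J\asymp n^{1/(2s'+1)}$, where $s'$ is as in (1). The estimator is

$$\hat f_l(x)=\sum_k\Big(\frac1n\sum_{i=1}^na_l(i)\varphi_{Jk}(X_i)\Big)\varphi_{Jk}(x)=\frac1n\sum_{i=1}^na_l(i)K_J(x,X_i).$$

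Write

$$\varepsilon=n^{-s'/(2s'+1)},\qquad \mu_u=\frac1n\sum_{i=1}^n|a_l(i)|^u .$$

Then $2^{-Js'}\asymp\varepsilon$, $\;2^J/n\asymp\varepsilon^2$ and $\mu_2=\langle a_l,a_l\rangle_n>0$.

**Theorem 3.1 (Upper bound).** *Let $1\le r,p<\infty$, $1\le q\le\infty$ and $s>1/r$, and let $\varphi$ be as in Definition 2.2. Uniformly over $f_1,\dots,f_m\in B^s_{r,q}(A,L)$,*

$$E\|\hat f_l-f_l\|_p^p\lesssim\varepsilon^p\Big(1+\mu_2^{p/2}+\mathbf 1_{\{p>2\}}\,\varepsilon^{p-2}\mu_p\Big). \tag{5}$$

*In particular, (1) holds for all weights if $p\le2$. If $p>2$, it holds whenever*

$$\varepsilon^{p-2}\mu_p=O\big(1+\mu_2^{p/2}\big), \tag{6}$$

*with a constant that also depends on the one in (6).*

**Remark 3.2.** Condition (6) holds if the $a_l(i)$ are bounded, as the proof in [1] presupposes. For the solution of least norm, they are bounded whenever the eigenvalues of $\Gamma_n$ stay away from zero, a hypothesis used for instance by Autin and Pouet (2009).

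*Proof of Theorem 3.1.* By (4), $E\hat f_l=P_Jf_l$. It therefore suffices to bound the bias $P_Jf_l-f_l$ and the stochastic error $Z=\hat f_l-E\hat f_l$.

*The bias.* Let $f\in B^s_{r,q}(A,L)$. By Lemma 2.3, $\int f\psi_{jk}=\int(\Delta^M_{-2^{-j-1}}f)\,\theta_{jk}$. Hence (3) gives

$$|P_{j+1}f-P_jf|\lesssim H_j*|\Delta^M_{-2^{-j-1}}f| .$$

Let $1\le u\le\infty$ and $\rho=\min(r,u)$. By Young's convolution inequality and (2), the right side has $L_u$ norm at most a constant times $2^{j(1/\rho-1/u)}2^{-js}$. These bounds decrease geometrically, since $s>1/r$. Summing them, and recalling that $P_jf\to f$ in $L_1$, we obtain

$$\|f-P_jf\|_u\lesssim2^{-j(s-(1/r-1/u)_+)},\qquad j\ge0. \tag{7}$$

With $(u,j)=(p,J)$, this is the bias bound $\|f_l-P_Jf_l\|_p\lesssim\varepsilon$. With $(u,j)=(\infty,0)$, it gives $\|f\|_\infty\lesssim1$, because $\|P_0f\|_\infty\lesssim\|f\|_1=1$.

*The stochastic error.* Let $F=\sum_df_d$ and $w=H_J*F$. By what was just shown, $\|w\|_1+\|w\|_\infty\lesssim1$. At each $x$, $Z(x)$ is the sum of the independent centred variables

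$$Y_i(x)=n^{-1}a_l(i)\big(K_J(x,X_i)-EK_J(x,X_i)\big).$$

Since $g_i\le F$, inequality (3) gives, for $u\in\{1,2,p\}$,

$$\sum_iE|Y_i(x)|^u\lesssim(2^J/n)^{u-1}\mu_u\,w(x)\lesssim\varepsilon^{2u-2}\mu_u\,w(x). \tag{8}$$

If $p\ge2$, define $\tau>0$ by $\tau^p=\varepsilon^p\mu_2^{p/2}+\varepsilon^{2p-2}\mu_p$, and apply Lemma 2.4 to the variables $Y_i(x)/\tau$. By (8) and the boundedness of $w$,

$$E|Z(x)/\tau|^p\le e^{Cw(x)}-1\lesssim w(x).$$

Integration gives $E\|Z\|_p^p\lesssim\tau^p$. For $p=2$, the two terms of $\tau^p$ are equal.

If $p<2$, put $V=Z/(\varepsilon\mu_2^{1/2})$. By (8) and $\mu_1\le\mu_2^{1/2}$, we have $EV^2\lesssim w$ and $E|V|\lesssim w/\varepsilon$. Take $G$ from Lemma 2.5 with $j=J$. Using $|V|^p\le V^2+1$ on $G$ and $|V|^p\le V^2+|V|$ elsewhere, we get

$$E\|V\|_p^p\lesssim\|w\|_1+|G|+2^{-Js}/\varepsilon\lesssim1 .$$

In both cases, adding the bias bound yields (5). ∎

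The rest of this section is not needed for Theorem 3.1. It shows that condition (6) cannot be weakened.

**Proposition 3.3 (Necessity).** *Under the assumptions of Theorem 3.1, let $p>2$. There is an $n_0$, independent of the weights and the densities, such that*

$$E\|\hat f_l-f_l\|_p^p\gtrsim\varepsilon^{2p-2}\mu_p,\qquad n\ge n_0 .$$

*Consequently, along any sequence of weights with $n\to\infty$, (1) holds with a constant independent of $n$ if and only if (6) holds.*

*Proof.* Let primes refer to an independent copy of the sample. At each $x$, the variables $W_i=Y_i-Y_i'$ are independent and symmetric. Jensen's inequality, applied first conditionally on the $|W_i|$ and then conditionally on $Y_i$, gives

$$E\Big|\sum_iW_i\Big|^p\ge E\Big(\sum_iW_i^2\Big)^{p/2}\ge\sum_iE|W_i|^p\ge\sum_iE|Y_i|^p .$$

Since $\sum_iW_i=\hat f_l-\hat f_l'$, integration gives $2^pE\|\hat f_l-f_l\|_p^p\ge\sum_iE\|Y_i\|_p^p$.

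Next, $\int\psi=0$ and $P_jg\to g$ in $L_1$, so $\int P_Jg=\int g$ for every $g\in L_1$. Thus $\int K_J(x,y)\,dx=1$ for almost every $y$. By (3) and Hölder's inequality, $\|K_J(\cdot,y)\|_p\gtrsim2^{J(1-1/p)}$ for such $y$. On the other hand, $\|EK_J(\cdot,X_i)\|_p\lesssim\|w\|_p\lesssim1$. For large $n$ we therefore have, almost surely,

$$\|Y_i\|_p^p\gtrsim n^{-p}|a_l(i)|^p\,2^{J(p-1)} .$$

Summing over $i$ proves the lower bound. Together with (5), it gives the equivalence. ∎

**Example 3.4.** Let $m=2$ and $l=1$. Give $X_1$ the weights $(3/4,1/4)$ and every later observation the weights $(1/2,1/2)$. For $n\ge2$, the vector

$$a_1(1)=2n,\qquad a_1(i)=-\frac n{n-1}\quad(i\ge2)$$

satisfies (4) and lies in the span of $\omega_1,\omega_2$. It is therefore the solution of least norm. Here $\mu_2\asymp n$ and $\mu_p\asymp n^{p-1}$, so for $p>2$,

$$\frac{\varepsilon^{p-2}\mu_p}{1+\mu_2^{p/2}}\asymp(n\varepsilon^2)^{p/2-1}=n^{\frac{p-2}{2(2s'+1)}}\longrightarrow\infty .$$

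Hence (1) fails for every $p>2$, even for this fixed sequence of positive weights.

## REFERENCES

[1] The source paper: a proceedings article on wavelet linear estimation of a component of a finite mixture, Atlantis Press, Paris, 2013, Theorem 3.1. (The title and authors are omitted from the copy consulted.)

[2] F. Autin and C. Pouet, "Test on the components of mixture densities," arXiv:0912.0786, 2009.

[3] L. H. Y. Chen, M. Raič and L. V. Thành, "On the error bound in the normal approximation for Jack measures," arXiv:1902.03476, 2019.

[4] M. Clausel and S. Nicolay, "A wavelet characterization for the upper global Hölder index," arXiv:1104.0771, 2011.

[5] I. Daubechies, *Ten Lectures on Wavelets*. SIAM, 1992.

[6] D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard, "Density estimation by wavelet thresholding," *Ann. Statist.*, vol. 24, pp. 508–539, 1996.

[7] W. Härdle, G. Kerkyacharian, D. Picard and A. Tsybakov, *Wavelets, Approximation, and Statistical Applications*. Springer, 1998.

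[8] S. Jaffard, "Oscillation spaces: properties and applications to fractal and multifractal functions," *J. Math. Phys.*, vol. 39, pp. 4129–4141, 1998.

[9] G. Kerkyacharian and D. Picard, "Density estimation in Besov spaces," *Statist. Probab. Lett.*, vol. 13, pp. 15–24, 1992.

[10] R. Latała, "Estimation of moments of sums of independent real random variables," *Ann. Probab.*, vol. 25, pp. 1502–1513, 1997.

[11] R. E. Maiboroda, "Estimation of the distributions of the components of mixtures having varying concentrations," *Ukrainian Math. J.*, vol. 48, pp. 618–622, 1996.

[12] I. Pinelis, "Rosenthal-type inequalities for martingales in 2-smooth Banach spaces," arXiv:1212.1912, 2012.

[13] D. Pokhyl'ko, "Wavelet estimators of a density constructed from observations of a mixture," *Theor. Probability and Math. Statist.*, no. 70, pp. 135–145, 2005.

[14] B. L. S. Prakasa Rao, "Wavelet linear estimation for derivatives of a density from observations of a mixture with varying mixing proportions," *Indian J. Pure Appl. Math.*, vol. 41, pp. 275–291, 2010.

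[15] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, pp. 273–303, 1970.
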